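\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\MCP}{MCP}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\m}{\mathfrak m}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\emp}{\widehat\nu^N}
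\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}
\title[Moment thresholds for empirical measures]{Exponential moment thresholds for empirical measures under the measure contraction property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the expected $p$-Wasserstein error of the empirical measure on $\MCP(K,n)$ spaces with $K<0$. Put $h=\sqrt{|K|(n-1)}$. For $n>2p$, Junn\'e (arXiv:2611.33034, Theorem 2.11) obtained the rate $N^{-1/n}$ from an exponential moment of order $\alpha>2ph/(n-p)$. We replace the factor $2$ by $1+\sqrt{1-\Lambda^{-2}}$. One may take $\Lambda=\lfloor n\rfloor$ in every $\MCP(K,n)$ space, including Finsler and branching ones, or take for $\Lambda$ a uniform smoothness constant of the space. On infinitesimally Hilbertian spaces the threshold becomes $ph/(n-p)$. This value is optimal, and we determine the polynomial correction needed at the threshold itself. We also treat $n\le 2p$ and all smaller $\alpha$. The proofs rest on a packing estimate obtained by combining the contractions towards all the points of a net in one integral inequality.
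\end{abstract}

\maketitle

\section{Introduction}

In $\R^n$, with $n>2p$, a sufficiently high polynomial moment makes the empirical measure of $N$ independent samples converge at the rate $N^{-1/n}$ in $p$-Wasserstein distance \cite{DSS,FG}. In a space of exponential growth the tail of the law can be spread over many more regions, and an exponential moment is needed. Junn\'e \cite[Theorem 2.11]{Junne} proved that, under the measure contraction property $\MCP(K,n)$, a moment of order
\begin{equation}\label{eq:old}
\alpha>\frac{2p}{n-p}\,h,\qquad h\coloneqq\sqrt{|K|(n-1)},
\end{equation}
is enough. The factor $2$ is inherited from Gromov's packing argument, which uses volume comparison twice. Relative to the unit ball at its center, a ball of radius $R$ may have mass $e^{hR}$, and the unit balls near its boundary may have mass $e^{-hR}$. The argument therefore allows $e^{2hR}$ disjoint unit balls.

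This paper shows that these two extremes cannot be combined. In every $\MCP(K,n)$ space, \eqref{eq:old} can be weakened to
\[
\alpha>\Big(1+\sqrt{1-\lfloor n\rfloor^{-2}}\Big)\frac{p}{n-p}\,h .
\]
On uniformly smooth spaces the gain is independent of the dimension. On infinitesimally Hilbertian spaces the factor in parentheses can be replaced by $1$, which is best possible. We neither assume a lower bound on the mass of unit balls nor exclude branching geodesics. We do not know whether the factor $1$ is valid in all $\MCP(K,n)$ spaces.

\subsection{Related literature}

Expectation bounds in metric spaces go back to Dudley \cite{Dudley} and were developed by Boissard--Le Gouic \cite{BLG} and Weed--Bach \cite{WB}. Staudt--Hundrieser \cite{SH} and Dedecker--Fischer--Michel \cite{DFM} handle unbounded spaces whose covering numbers grow polynomially. The work closest to ours is \cite{Junne}, where it is also observed (Remark 2.12) that the factor $2$ disappears on homogeneous spaces. For quantization, exponential moments were introduced by Iacobelli \cite{Iacobelli}. Ayd{\i}n--Iacobelli \cite{AI} and Ayd{\i}n \cite{Aydin} then treated Ricci and curvature-dimension bounds through volume comparison.

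Our geometric argument starts from the classical idea of transplanting radial functions from the model space, as in Debiard--Gaveau--Mazet \cite{DGM} and Cheeger--Yau \cite{CY}. On a Riemannian manifold with $\Ric\ge Kg$, the packing exponent $h$ can also be derived from their comparison of heat kernels, and we claim no novelty for that special case. Under $\MCP(K,n)$ alone the Laplacian is nonlinear, so transplanted subsolutions cannot be added. Our contribution is to bound the error made in adding them and to absorb it in an $L^q$ estimate.

Two further ideas are borrowed. We differentiate the contraction inequality as in the Laplacian comparison of Gigli \cite{Gigli}; see also Cavalletti--Mondino \cite{CM}. We also bound the number of independent derivations by the dimension through a blow-up, as Schioppa \cite{Schioppa} does for the derivations of Weaver \cite{Weaver}. We prove the versions we need.

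\subsection{Organization}

Section~\ref{sec:main} contains the definitions and statements. Section~\ref{sec:prob} derives the upper bounds from the packing estimate and proves the lower bounds. The packing estimate is proved in Section~\ref{sec:packing}, using two lemmas on radial derivatives whose proofs are in Appendix~\ref{sec:app}.

\section{Definitions and main results}\label{sec:main}

\subsection{Wasserstein distance and moments}

Throughout, $(E,d)$ is an unbounded, complete, separable geodesic space, and $\m$ is a Borel measure with full support that is finite on bounded sets. Balls are open. We fix $o\in E$ and write $|z|\coloneqq d(o,z)$ and $d_x\coloneqq d(x,\cdot)$. For $p\ge1$, $W_p^p(\mu,\nu)$ is the infimum of $\int d^p\dd\pi$ over the couplings $\pi$ of $\mu$ and $\nu$.

Given a probability measure $\nu$ and independent samples $X^1,\dots,X^N$ from it, set
\[
\emp\coloneqq\frac1N\sum_{i=1}^N\delta_{X^i},\qquad
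\mathcal E_{\alpha,\sigma}\coloneqq\int_E e^{\alpha|z|}(1+|z|)^\sigma\dd\nu(z),\qquad
\mathcal E_\alpha\coloneqq\mathcal E_{\alpha,0}.
\]

\subsection{Geometric setting}

Let $K<0$ and $n>1$, let $h$ be as in \eqref{eq:old}, and put
\[
J(r)\coloneqq\sinh^{n-1}\Big(\frac{hr}{n-1}\Big),\qquad
H(r)\coloneqq\frac{J'(r)}{J(r)}=h\coth\Big(\frac{hr}{n-1}\Big)\ge h .
\]
For a constant-speed minimizing geodesic $\gamma:[0,1]\to E$, write $e_t(\gamma)\coloneqq\gamma_t$ and $\ell\coloneqq d(\gamma_0,\gamma_1)$.

\begin{definition}[Measure contraction property \cite{Ohta}]
The space satisfies $\MCP(K,n)$ if, for every $x\in E$ and every Borel set $A$ with $0<\m(A)<\infty$, there is a measure $\pi$ on the geodesics starting at $x$ such that $(e_1)_\#\pi=\m|_A$ and
\begin{equation}\label{eq:mcp}
(e_t)_\#\Big(t\,\frac{J(t\ell)}{J(\ell)}\,\pi\Big)\le\m,\qquad 0\le t\le1 .
\end{equation}
\end{definition}

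Since $\MCP(0,n)$ implies $\MCP(K,n)$ for every $K<0$, the case $K=0$ is included in what follows. By the Bishop--Gromov theorem \cite[Theorem 5.1]{Ohta}, the ratio $\m(B(x,r))/\int_0^rJ$ is nonincreasing in $r$. Hence $E$ is proper, $\m$ is locally doubling and has no atoms, and
\begin{equation}\label{eq:volume}
\m(B(o,R))\le Ce^{hR}\,\m(B(o,1)),\qquad R>0 .
\end{equation}
A set is \emph{$\delta$-separated} if its distinct points are at distance at least $\delta$. The same theorem gives
\begin{equation}\label{eq:local}
\#A\le C\delta^{-n}\quad\text{if $A\subset B(z,r)$ is $\delta r$-separated, $0<r\le2$, $0<\delta\le1$.}
\end{equation}
In both estimates $C=C(K,n)$.

For $f$ Lipschitz on bounded sets, $\lip f$ denotes the pointwise Lipschitz constant and $|Df|$ the minimal weak upper gradient \cite{AGS,Gigli}. Thus $|Df|\le\lip f$ almost everywhere, and
\begin{equation}\label{eq:wug}
|f(\gamma_1)-f(\gamma_0)|\le\int_0^1|Df|(\gamma_t)\,|\dot\gamma_t|\dd t
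\end{equation}
for almost every curve of any \emph{test plan}. This means a probability measure on curves with finite mean energy, whose time marginals are all bounded by one multiple of $\m$.

\begin{definition}[Admissible constant]\label{def:adm}
A number $\Lambda\ge1$ is \emph{admissible} for an $\MCP(K,n)$ space if at least one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item $\Lambda=\lfloor n\rfloor$.
\item For all Lipschitz functions $f_1,\dots,f_k$ and every convex combination $\bar f=\sum_ic_if_i$,
\begin{equation}\label{eq:smooth}
\sum_ic_i|D(f_i-\bar f)|^2\le\Lambda\Big(\sum_ic_i|Df_i|^2-|D\bar f|^2\Big)\qquad\m\text{-a.e.}
\end{equation}
\end{enumerate}
We then set
\[
\theta_\Lambda\coloneqq\big(1+\sqrt{1-\Lambda^{-2}}\big)h\in[h,2h),\qquad
\omega\coloneqq\begin{cases}1&\text{if }\Lambda=1;\\2&\text{if }\Lambda>1.\end{cases}
\]
\end{definition}

\begin{remark}[Examples]
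Case (i) imposes no condition on the space. If $E$ is infinitesimally Hilbertian, then $|Df|^2$ obeys the parallelogram law almost everywhere \cite[Section 4.3]{Gigli}, and \eqref{eq:smooth} is an identity with $\Lambda=1$. This covers $\mathrm{RCD}(K,n)$ spaces, as well as the weighted Riemannian and sub-Riemannian manifolds \cite{LLP} that satisfy $\MCP(K,n)$. On a reversible Finsler manifold, \eqref{eq:smooth} expresses $2$-uniform convexity of the cotangent norms, that is, $2$-uniform smoothness of the tangent norms \cite{BCL,OhtaFinsler}.
\end{remark}

The next theorem replaces the packing bound of order $R^ne^{2hR}$ in \cite[Lemma 2.9]{Junne}.

\begin{theorem}[Packing estimate]\label{thm:packing}
Let $(E,d,\m)$ satisfy $\MCP(K,n)$ and let $\Lambda$ be admissible. There is $C=C(K,n)$ such that, for every $1$-separated set $S\subset E$ and every $0<\varepsilon\le1$,
\begin{equation}\label{eq:packing}
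\sum_{x\in S}e^{-(\theta_\Lambda+\varepsilon)|x|}\le C\varepsilon^{-\omega}.
\end{equation}
\end{theorem}

\subsection{Upper bounds in expectation}

We use the notation
\[
\beta\coloneqq\min\Big\{\frac pn,\frac12\Big\},\qquad
\alpha_\Lambda\coloneqq\frac{\beta}{1-\beta}\,\theta_\Lambda,\qquad
L_N\coloneqq\begin{cases}\log(e+N)&\text{if }n=2p;\\1&\text{otherwise.}\end{cases}
\]

\begin{theorem}[Expectation bound with a lower moment threshold]\label{thm:main}
Let $(E,d,\m)$ satisfy $\MCP(K,n)$ with $K<0$ and $n>1$, let $\Lambda$ be admissible, and let $p\ge1$. The following bounds hold for every probability measure $\nu$ on $E$ and every $N\ge1$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha>\alpha_\Lambda$ and $\sigma=0$, or if $\alpha=\alpha_\Lambda$ and $\sigma>\omega\beta/(1-\beta)$, then
\[
\E\big[W_p^p(\emp,\nu)\big]\le C\,\mathcal E_{\alpha,\sigma}^{1-\beta}\,L_N\,N^{-\beta}.
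\]
\item If $0<\alpha\le\alpha_\Lambda$, then
\[
\E\big[W_p^p(\emp,\nu)\big]\le C\,\mathcal E_\alpha\,L_N\Big(\frac{\log^\omega(e+N)}{N}\Big)^{\alpha/(\alpha+\theta_\Lambda)} .
\]
\end{enumerate}
The constant $C$ depends only on $K,n,p,\alpha,\sigma$ and $\Lambda$.
\end{theorem}

\begin{remark}[Comparison with the earlier threshold]
Let $n>2p$. By (i) and Jensen's inequality, $\E W_p(\emp,\nu)\le CN^{-1/n}$ as soon as $\mathcal E_\alpha<\infty$ for some
\[
\alpha>\big(1+\sqrt{1-\Lambda^{-2}}\big)\frac{p}{n-p}\sqrt{|K|(n-1)} .
\]
With $\Lambda=\lfloor n\rfloor$, this strictly improves \cite[Theorem 2.11]{Junne} on every space with $K<0$ to which that theorem applies. In this generality the factor decreases only by an amount of order $n^{-2}$. Under \eqref{eq:smooth} the decrease does not depend on $n$, and for $\Lambda=1$ the threshold is halved.
\end{remark}

The argument of \cite[Corollary 2.13]{Junne} now applies without the restriction $n>2p$.

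\begin{corollary}[Concentration in every dimension]
Let $(E,d,\m)$ satisfy $\MCP(K,n)$ and let $1\le p\le2$. Suppose that $\nu$ has a finite $p$-th moment and satisfies $T_p(\lambda)$, that is, $\frac\lambda2W_p^2(\mu,\nu)$ is at most the relative entropy of $\mu$ with respect to $\nu$, for every $\mu$. Then there is $C=C(K,n,p,\nu)$ such that, for all $N\ge1$ and $\varepsilon>0$,
\[
\P\big(W_p(\emp,\nu)>\varepsilon\big)\le\exp\Big[-\frac{\lambda N}{2}\big(\varepsilon-C(L_NN^{-\beta})^{1/p}\big)_+^2\Big].
\]
\end{corollary}

\begin{proof}
The inequality $T_p(\lambda)$ implies $T_1(\lambda)$ and hence Gaussian tails, so Theorem~\ref{thm:main}(i) bounds the mean. By \cite[Theorem 12]{GL}, under $T_p(\lambda)$ the variable $W_p(\emp,\nu)$ exceeds its mean by $t\ge0$ with probability at most $e^{-\lambda Nt^2/2}$.
\end{proof}

\subsection{Optimality}

In this subsection and in Section~\ref{sec:prob}, $S$ is a maximal $1$-separated set containing $o$. The \emph{covering entropy} of $E$ (compare \cite{Cavallucci}) is
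\[
\theta(E)\coloneqq\inf\Big\{s>0:\sum_{x\in S}e^{-s|x|}<\infty\Big\}
=\limsup_{k\to\infty}\frac1k\log\#\{x\in S:k\le|x|<k+1\}.
\]
Theorem~\ref{thm:packing} gives $\theta(E)\le\theta_\Lambda$. The next result shows that the moment threshold of an individual space is exactly $\beta\theta(E)/(1-\beta)$. Any further lowering of $\alpha_\Lambda$ is therefore a purely geometric question.

\begin{theorem}[Threshold of a given space]\label{thm:critical}
Let $(E,d,\m)$ satisfy $\MCP(K,n)$, and let $p\ge1$ and $\alpha>0$.
\begin{enumerate}[label=(\roman*)]
\item If $0<b\le\beta$ and $b<\alpha/(\alpha+\theta(E))$, then $\E[W_p^p(\emp,\nu)]=O(L_NN^{-b})$ whenever $\mathcal E_\alpha<\infty$.
\item If $b>\alpha/(\alpha+\theta(E))$, there is $\nu$ with $\mathcal E_\alpha<\infty$ and $\limsup_NN^{b/p}\,\E W_p(\emp,\nu)=\infty$.
\end{enumerate}
\end{theorem}

For $\Lambda=1$ and integer $n$, all the powers of $N$ in Theorem~\ref{thm:main} are optimal. When $n>2p$, so are the logarithm and the condition on $\sigma$ at the threshold.

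\begin{theorem}[Sharpness on hyperbolic space]\label{thm:sharp}
Let $E$ be the hyperbolic space of dimension $n\ge2$ with $\Ric=Kg$ and $\m=\Vol$. It satisfies $\MCP(K,n)$, and $\Lambda=1$ is admissible.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha>0$ and $b>\min\{\beta,\alpha/(\alpha+h)\}$, there is $\nu$ with $\mathcal E_\alpha<\infty$ and
\[\limsup_{N\to\infty}N^{b/p}\,\E W_p(\emp,\nu)=\infty .\]
\item If $n>2p$ and $\alpha=ph/(n-p)$, there is $c>0$ such that, for all large $N$,
\[
\sup_{\nu:\ \mathcal E_\alpha\le2}\E W_p(\emp,\nu)\ge c\Big(\frac{\log N}{N}\Big)^{1/n}.
\]
\item If $n>2p$, $\alpha=ph/(n-p)$ and $\sigma=p/(n-p)$, there is $\nu$ with $\mathcal E_{\alpha,\sigma}<\infty$ and $N^{1/n}\,\E W_p(\emp,\nu)\to\infty$.
\end{enumerate}
\end{theorem}

We do not claim that $L_N$, or the logarithm for $\alpha<\alpha_\Lambda$, is necessary.

\section{Proofs for empirical measures}\label{sec:prob}

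\subsection{Upper bounds}

We use the multiscale matching of \cite{DSS,WB}. Below the unit scale the partitions are dyadic. Above it, cells are merged by moving towards $o$ at constant speed, so that the exponential moment pays for the transport over long distances. This avoids losing powers of $|z|$, which matters at the threshold.

\begin{proposition}[Reduction to a sum over the net]\label{prop:reduction}
Let $(E,d,\m)$ satisfy $\MCP(K,n)$. Let $\alpha>0$, $\sigma\ge0$ and $v(r)\coloneqq e^{\alpha r}(1+r)^\sigma$. There is $C=C(K,n,p,\alpha,\sigma)$ such that, for all $0<b\le\beta$,
\[
\E\big[W_p^p(\emp,\nu)\big]\le CL_NN^{-b}\,\Gamma,\qquad
\Gamma\coloneqq\mathcal E_{\alpha,\sigma}^{1-b}\Big(\sum_{x\in S}v(|x|)^{-(1-b)/b}\Big)^b .
\]
\end{proposition}

\begin{proof}
\textbf{Step 1 (Nested partitions).}
Let $S_0\coloneqq S$ and, for $k\ge1$, let $S_k$ be a maximal $2^{-k}$-separated set. Fix an integer $M\ge1$. Let $T_M:E\to S_M$ be a Borel nearest-point map. For $0\le k<M$, let $T_k$ be $T_{k+1}$ followed by a nearest-point map $S_{k+1}\to S_k$. Then $d(z,T_kz)<2^{1-k}$ and $d(T_kz,T_0z)<2$.

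Define $\tau:S\to S$ as follows. If $|x|\le2$, put $\tau x\coloneqq o$. Otherwise, move a distance $2$ from $x$ along a geodesic to $o$, and let $\tau x$ be a nearest point of $S$. Thus $d(x,\tau x)\le3$, and $|\tau x|\le|x|-1$ unless $\tau x=o$. Put $T_{-j}\coloneqq\tau^j\circ T_0$ for $j\ge1$.

We call the fibers of $T_k$ the cells of level $k$. They form partitions that become coarser as $k$ decreases, and their diameters are at most
\[
D_k\coloneqq2^{2-k}\quad(k\ge0),\qquad D_{-j}\coloneqq6j+4\quad(j\ge0).
\]
The cell $T_{-j}^{-1}(o)$ increases to $E$ as $j\to\infty$.

\step{Step 2 (The coupling).}
Let $\Delta_k\coloneqq\frac12\sum_Q|\emp(Q)-\nu(Q)|$, where $Q$ runs over the cells of level $k$. Match as much mass as possible inside each cell of level $M$. Then match as much of the remainder as possible inside each cell of level $M-1$, and so on. The mass still unmatched after level $k$ is $\Delta_k$, which tends to $0$ as $k\to-\infty$. We thus obtain a coupling, and
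\begin{equation}\label{eq:chain}
W_p^p(\emp,\nu)\le D_M^p+\sum_{k\le M}D_{k-1}^p\Delta_k .
\end{equation}
Since $N\emp(Q)$ is binomial and $b\le1/2$,
\begin{equation}\label{eq:binomial}
\E|\emp(Q)-\nu(Q)|\le\min\big\{2\nu(Q),\sqrt{\nu(Q)/N}\big\}\le2N^{-b}\nu(Q)^{1-b}.
\end{equation}

\step{Step 3 (Large scales).}
Put $m_{j,x}\coloneqq\nu(T_{-j}^{-1}(x))$ for $j\ge0$. If $T_{-j}z=x\ne o$, then $|x|\le|z|+2-j$, so that $v(|x|)\le Ce^{-\alpha j}v(|z|)$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\sum_{x\ne o}m_{j,x}^{1-b}
\le\Big(\sum_{x\ne o}m_{j,x}v(|x|)\Big)^{1-b}\Big(\sum_{x\in S}v(|x|)^{-(1-b)/b}\Big)^b
\le Ce^{-\alpha j/2}\,\Gamma .
\end{equation}
For $j=0$ the same bound holds with $x=o$ included. The discrepancy of the cell of $o$ is at most the sum of the other discrepancies. Hence \eqref{eq:binomial} and \eqref{eq:holder} give
\[
\sum_{j\ge0}D_{-j-1}^p\,\E\Delta_{-j}\le CN^{-b}\,\Gamma\sum_{j\ge0}(6j+10)^pe^{-\alpha j/2}\le CN^{-b}\,\Gamma .
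\]

\step{Step 4 (Small scales).}
By \eqref{eq:local}, a cell of level $0$ contains at most $C2^{kn}$ cells of level $k\ge1$. The first bound in \eqref{eq:binomial} and the Cauchy--Schwarz inequality yield
\[
\sum_{k=1}^MD_{k-1}^p\,\E\Delta_k\le C\sum_{x\in S}m_{0,x}\Psi(Nm_{0,x}),\qquad
\Psi(t)\coloneqq\sum_{k\ge0}2^{-kp}\min\big\{1,(2^{kn}/t)^{1/2}\big\}.
\]
Splitting the last sum at $2^{kn}=t$ gives $\Psi(t)\le CL_N\min\{1,t^{-\beta}\}\le CL_Nt^{-b}$ for $0<t\le N$. By \eqref{eq:holder} with $j=0$, the small scales contribute at most $CL_NN^{-b}\Gamma$. No constant depends on $M$, so we can let $M\to\infty$ in \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), apply Proposition~\ref{prop:reduction} with $b=\beta$. If $\alpha>\alpha_\Lambda$, then $\alpha(1-\beta)/\beta>\theta_\Lambda$, and Theorem~\ref{thm:packing} bounds the sum over $S$. If $\alpha=\alpha_\Lambda$, put $\sigma'\coloneqq\sigma(1-\beta)/\beta>\omega$. Using \eqref{eq:packing} with $\varepsilon=2^{-i}$ for the points with $2^i\le1+|x|<2^{i+1}$, we find
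\[
\sum_{x\in S}e^{-\theta_\Lambda|x|}(1+|x|)^{-\sigma'}\le C\sum_{i\ge0}2^{i(\omega-\sigma')}<\infty .
\]

For (ii), take $\sigma=0$ and
\[
\varepsilon\coloneqq\frac1{\log(e+N)},\qquad b\coloneqq\frac{\alpha}{\alpha+\theta_\Lambda+\varepsilon},\qquad b_0\coloneqq\frac{\alpha}{\alpha+\theta_\Lambda}.
\]
Then $b<b_0\le\beta$ and $\alpha(1-b)/b=\theta_\Lambda+\varepsilon$. By \eqref{eq:packing}, $\Gamma\le C\mathcal E_\alpha\varepsilon^{-\omega b_0}$. Moreover $b_0-b\le\varepsilon/h$, so $N^{-b}\le e^{1/h}N^{-b_0}$.
\end{proof}

\subsection{Lower bounds}

The lower bounds come from the usual observation that regions of mass much smaller than $1/N$ tend to contain no sample; compare \cite{Dudley,BB}.

\begin{lemma}[Empty balls]\label{lem:empty}
If $\rho:E\to[0,1]$ is Borel and $\nu(B(z,\rho(z)))\le1/(4N)$ for every $z$, then
\[
\E W_p(\emp,\nu)\ge\frac14\Big(\int_E\rho^p\dd\nu\Big)^{1/p}.
\]
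\end{lemma}

\begin{proof}
Let $I\coloneqq\int\rho^p\dd\nu$, and let $I'$ be the same integral over those $z$ for which $B(z,\rho(z))$ contains a sample. Every other $z$ must travel at least $\rho(z)$, so $W_p^p(\emp,\nu)\ge I-I'$. A union bound gives $\E I'\le I/4$. Hence $I'\le I/2$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Part (i) is Proposition~\ref{prop:reduction} with $\sigma=0$, since $\alpha(1-b)/b>\theta(E)$.

For (ii), choose $s'<\theta(E)<s$ such that $b'\coloneqq(\alpha+s-s')/(\alpha+s)<b$. Let $\nu$ be the probability measure on $S$ with weights proportional to $e^{-(\alpha+s)|x|}$. Then $\mathcal E_\alpha<\infty$, and $\nu(\{x\})\le e^{-(\alpha+s)|x|}$ because $o\in S$. For infinitely many $k$, the set $\{x\in S:k\le|x|<k+1\}$ has at least $e^{s'k}$ points. Let $\rho$ be its indicator function and $N\coloneqq\lfloor e^{(\alpha+s)k}/4\rfloor$. Lemma~\ref{lem:empty} gives
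\[
\E W_p(\emp,\nu)\ge ce^{-(\alpha+s-s')k/p}\ge c'N^{-b'/p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) All unit balls have the same volume, so $\theta(E)=h$. If $b>\alpha/(\alpha+h)$, apply Theorem~\ref{thm:critical}(ii). If $b>p/n$, apply Lemma~\ref{lem:empty} to the uniform law on a unit ball, with $\rho=cN^{-1/n}$. If $b>1/2$, take the uniform law on two points, for which the central limit theorem gives $\E W_p(\emp,\nu)\ge cN^{-1/(2p)}$.

In (ii) and (iii) we have $\beta=p/n$ and $\alpha+h=h/(1-\beta)$. Suppose that $\nu$ has a density $f$ on the $1$-neighborhood of a Borel set $U$, that $Nf\ge1$ on $U$, and that $f(z')\le C_0f(z)$ whenever $z\in U$ and $d(z,z')<1$. Lemma~\ref{lem:empty} then applies to $\rho=c(Nf)^{-1/n}\mathbf 1_U$ and gives
\begin{equation}\label{eq:density}
\E W_p(\emp,\nu)\ge c(K,n,C_0)\,N^{-1/n}\Big(\int_Uf^{1-\beta}\dd\Vol\Big)^{1/p}.
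\end{equation}

(ii) Let $R\coloneqq(1-\beta)(\log N)/(2h)$ and
\[
f(z)\coloneqq c_1R^{-1}e^{-h|z|/(1-\beta)}\mathbf 1_{\{|z|\le R\}},
\]
with $c_1=c_1(K,n)$ so small that $\int e^{\alpha|z|}f\dd\Vol\le1$. Let $\nu$ be $f\Vol$ together with the remaining mass at $o$, so that $\mathcal E_\alpha\le2$. For large $N$, \eqref{eq:density} applies to $U=\{2\le|z|\le R\}$, and $\int_Uf^{1-\beta}\dd\Vol\ge cR^\beta$.

(iii) Let $\nu$ have density $f$ proportional to
\[
\big(e^{h|z|}(2+|z|)\log(2+|z|)\big)^{-1/(1-\beta)} .
\]
Then $\mathcal E_{\alpha,\sigma}<\infty$ because $\int_2^\infty r^{-1}(\log r)^{-1/(1-\beta)}\dd r<\infty$, while $\int f^{1-\beta}\dd\Vol=\infty$. Apply \eqref{eq:density} with $U=B(o,R)$, let $N\to\infty$, and then let $R\to\infty$.
\end{proof}

\section{Proof of the packing estimate}\label{sec:packing}

In this section $(E,d,\m)$ satisfies $\MCP(K,n)$. Each point $x$ carries a radial unit field $Z_x$ with divergence at most $H(d_x)$. We test these divergence inequalities against a common function built from all the $d_x$, and add them. The cross terms $Z_xd_y$ then appear. In a Riemannian manifold they form a Gram matrix and have a favorable sign. In general they do not, but we show that their average stays away from the worst value $-1$.

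\subsection{Radial derivatives}

The following two lemmas are proved in Appendix~\ref{sec:app}.

\begin{lemma}[Radial derivative]\label{lem:field}
For every $x\in E$ there is a linear map $Z_x$, from the functions that are Lipschitz on bounded sets to $L^\infty_{\rm loc}(\m)$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $Z_xd_x=1$ and $|Z_xf|\le|Df|\le\lip f$ almost everywhere.
\item $Z_x\Phi(f)=\sum_i\partial_i\Phi(f)\,Z_xf_i$ if $f=(f_1,\dots,f_k)$ and $\Phi$ is $C^1$ near the range of $f$.
\item For every Lipschitz $\phi\ge0$ with compact support in $E\setminus\{x\}$,
\begin{equation}\label{eq:div}
\int_E\big(Z_x\phi+H(d_x)\phi\big)\dd\m\ge0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}[Rank bound]\label{lem:rank}
If $S\subset E$ is finite, the matrix $(Z_xd_y)_{x,y\in S}$ has rank at most $n$ almost everywhere.
\end{lemma}

Both cases of Definition~\ref{def:adm} lead to the same inequality.

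\begin{lemma}[Cross terms]\label{lem:cross}
Let $\Lambda$ be admissible, let $\eta\coloneqq(\Lambda-1)/(\Lambda+1)$, and let $S$ be finite. At almost every point of $E$,
\begin{equation}\label{eq:cross}
\sum_{x,y\in S}c_xc_y\,Z_xd_y\ge-\eta\Big(\sum_{x\in S}c_x\Big)^2\qquad\text{for all }c\in[0,\infty)^S .
\end{equation}
\end{lemma}

\begin{proof}
By homogeneity and continuity in $c$, it suffices to treat each of the countably many rational vectors with $\sum_xc_x=1$. Let $Q$ be the left-hand side of \eqref{eq:cross}. Note that $|Z_xd_y|\le1$, so $|Q|\le1$.

Suppose first that $\Lambda=\lfloor n\rfloor$. The matrix $A_{xy}\coloneqq\sqrt{c_xc_y}\,(1+Z_xd_y)$ has trace $2$, and its rank is at most $\Lambda+1$ by Lemma~\ref{lem:rank}. Since $0\le1+Z_xd_y\le2$, we have $\sum_{x,y}A_{xy}^2\le2(1+Q)$. The trace of a square matrix is at most the sum of its singular values, so by the Cauchy--Schwarz inequality
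\[
4=(\tr A)^2\le\rank(A)\sum_{x,y}A_{xy}^2\le2(\Lambda+1)(1+Q).
\]
This is $Q\ge-\eta$.

Suppose now that \eqref{eq:smooth} holds, and put $\bar f\coloneqq\sum_yc_yd_y$. By Lemma~\ref{lem:field}(a), $|Q|\le|D\bar f|$ and
\[
0\le1-Q=\sum_xc_xZ_x(d_x-\bar f)\le\sum_xc_x|D(d_x-\bar f)| .
\]
Jensen's inequality and \eqref{eq:smooth} give $(1-Q)^2\le\Lambda(1-Q^2)$. Hence $1-Q\le\Lambda(1+Q)$, which is again $Q\ge-\eta$.
\end{proof}

\subsection{The integral estimate}

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
We may assume that $S$ is finite and nonempty. The constants $c,C$ depend only on $K$ and $n$. Let $\eta$ be as in Lemma~\ref{lem:cross}, fix $q>1$ with $(q-1)\eta<1$, and set
\[
a\coloneqq\frac1{1-(q-1)\eta}\ge1 .
\]

\step{Step 1 (A radial profile).}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$. Define
\[
\psi(r)\coloneqq\frac{\chi(r)e^{-\varepsilon r}}{J(r)},\qquad I\coloneqq\int_0^\infty\psi,\qquad u(r)\coloneqq\frac1I\int_r^\infty\psi .
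\]
Since $J(r)$ is comparable to $e^{hr}$ on $[\frac14,\infty)$ and $0<\varepsilon\le1$, we have $c\le I\le C$ and
\begin{equation}\label{eq:u}
ce^{-(h+\varepsilon)r}\le u(r)\le1,\qquad u+|u'|+|u''|\le Ce^{-(h+\varepsilon)r}.
\end{equation}
Differentiation gives $u''+Hu'=(\varepsilon\chi-\chi')e^{-\varepsilon r}/(IJ)$. For $r\ge\frac12$ this equals $\varepsilon\psi/I$. In that range $H\ge h$ implies $\psi(r+t)\le e^{-ht}\psi(r)$, and hence $\psi/I\ge hu$. Therefore
\[
u''+Hu'\ge\varepsilon hu-C\mathbf 1_{[0,1/2)}\qquad\text{on }(0,\infty).
\]
Put $\varphi\coloneqq u^a$. Because $a-1=(q-1)\eta a$ and $u\le1$,
\begin{equation}\label{eq:ode}
\varphi''+H\varphi'-(q-1)\eta\,\frac{(\varphi')^2}{\varphi}=au^{a-1}(u''+Hu')\ge a\big(\varepsilon h\varphi-C\mathbf 1_{[0,1/2)}\big).
\end{equation}

\step{Step 2 (Adding the divergence inequalities).}
Given weights $w_x>0$, define
\[
F\coloneqq\sum_{x\in S}w_x\varphi(d_x),\qquad G\coloneqq\sum_{x\in S}w_x\mathbf 1_{B(x,1/2)},\qquad c_x\coloneqq-w_x\varphi'(d_x)\ge0 .
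\]
The function $\phi_x\coloneqq c_xF^{q-1}$ is nonnegative and vanishes near $x$. By \eqref{eq:u}, both $\phi_x$ and $\lip\phi_x$ are bounded by a multiple of $e^{-(h+\varepsilon)|z|}$, which is integrable by \eqref{eq:volume}. Multiplying by $(1-d(\cdot,B(o,R)))_+$ and letting $R\to\infty$, we see that \eqref{eq:div} holds for $\phi_x$.

By Lemma~\ref{lem:field}(a) and (b),
\[
\sum_xZ_x\phi_x=-F^{q-1}\sum_xw_x\varphi''(d_x)-(q-1)F^{q-2}\sum_{x,y}c_xc_y\,Z_xd_y .
\]
Lemma~\ref{lem:cross} and the Cauchy--Schwarz inequality give
\[
-\sum_{x,y}c_xc_y\,Z_xd_y\le\eta\Big(\sum_xc_x\Big)^2\le\eta F\sum_xw_x\frac{(\varphi')^2}{\varphi}(d_x).
\]
Summing \eqref{eq:div} over $x$ and using \eqref{eq:ode}, we obtain
\[
0\le-\int_EF^{q-1}\sum_xw_x\Big(\varphi''+H\varphi'-(q-1)\eta\frac{(\varphi')^2}{\varphi}\Big)(d_x)\dd\m
\le a\int_EF^{q-1}(CG-\varepsilon hF)\dd\m .
\]
Since $F\in L^q(\m)$, H\"older's inequality yields
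\begin{equation}\label{eq:Lq}
\|F\|_{L^q(\m)}\le\frac C\varepsilon\,\|G\|_{L^q(\m)} .
\end{equation}

\step{Step 3 (Choice of the weights).}
Take $w_x\coloneqq e^{-(h+\varepsilon)|x|/q}$. The balls $B(x,\frac12)$ are disjoint, so $G^q(z)\le Ce^{-(h+\varepsilon)|z|}$. By \eqref{eq:volume},
\[
\|G\|_{L^q(\m)}^q\le C\varepsilon^{-1}\m(B(o,1)).
\]
On $B(o,1)$, \eqref{eq:u} gives $F\ge c^a\sum_xw_xe^{-a(h+\varepsilon)|x|}$. When both bounds are inserted in \eqref{eq:Lq}, the mass of $B(o,1)$ cancels, and
\begin{equation}\label{eq:before}
\sum_{x\in S}\exp\Big(-\Big(a+\frac1q\Big)(h+\varepsilon)|x|\Big)\le C^{1+a}\varepsilon^{-1-1/q}.
\end{equation}

\step{Step 4 (Choice of the exponent).}
If $\Lambda=1$, then $\eta=0$ and $a=1$ for every $q$. Letting $q\to\infty$ in \eqref{eq:before} proves \eqref{eq:packing} with $\omega=1$.

If $\Lambda>1$, then $0<\eta<1$, and we take $q\coloneqq(1+\eta)/(\sqrt\eta+\eta)>1$. Then $1-(q-1)\eta=(1+\eta)/(1+\sqrt\eta)>0$, and
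\[
a+\frac1q=\frac{(1+\sqrt\eta)^2}{1+\eta}=1+\sqrt{1-\Lambda^{-2}}=\frac{\theta_\Lambda}{h}<2 .
\]
In particular $a<2$. Applying \eqref{eq:before} with $\varepsilon h/\theta_\Lambda$ in place of $\varepsilon$ proves \eqref{eq:packing} with $\omega=2$.
\end{proof}

\appendix
\section{Auxiliary proofs for the radial derivatives}\label{sec:app}

\subsection{Construction}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
For $k\ge2$, let $\pi_k$ be a measure as in \eqref{eq:mcp} for $A=B(x,k)$, and put $t_k\coloneqq1-1/k$. Since $\m(\{x\})=0$, we have $\ell>0$ almost everywhere. Define $Z^kf$ by
\[
(Z^kf)\,\m\coloneqq(e_1)_\#\Big(\frac{f(\gamma_1)-f(\gamma_{t_k})}{\ell/k}\,\pi_k\Big).
\]
Let $B\coloneqq B(x,R)$. A geodesic from $x$ that ends in $B$ stays in $B$, and $d(\gamma_1,\gamma_{t_k})=\ell/k$. Hence $|Z^kf|$ is bounded on $B$ by the Lipschitz constant of $f|_B$. Fix a free ultrafilter on the integers, and let $Z_xf$ be the weak-$*$ limit of $Z^kf$ along it in $L^\infty(B,\m)$, for every $R$.

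The map $Z_x$ is linear, and $Z_xd_x=1$ because $Z^kd_x=1$ on $B(x,k)$. The gradient of $\Phi$ is uniformly continuous near the compact set $f(\overline B)$. So the chain rule holds for $Z^k$ up to an error that tends to $0$ uniformly on $B$, which proves (b).

To complete (a), let $g\coloneqq|Df|$, and let $\pi_k^B$ be the restriction of $\pi_k$ to the geodesics ending in $B$. By \eqref{eq:mcp},
\begin{equation}\label{eq:compression}
(e_t)_\#\pi_k^B\le C_R\,\m|_B\qquad\text{for all }k\text{ and all }t\in[\tfrac12,1].
\end{equation}
After restriction to $[t_k,1]$, reparametrization and normalization, $\pi_k^B$ is thus a test plan. By \eqref{eq:wug}, $|f(\gamma_1)-f(\gamma_{t_k})|\le\ell\int_{t_k}^1g(\gamma_t)\dd t$ for $\pi_k^B$-almost every $\gamma$. Consequently
\[
\int_B\big(|Z^kf|-g\big)_+\dd\m\le\sup_{t_k\le t\le1}\int|g(\gamma_t)-g(\gamma_1)|\dd\pi_k^B .
\]
The right-hand side tends to $0$ when $g$ is replaced by a uniformly continuous function. By \eqref{eq:compression} and density in $L^1(B,\m)$, it does so for $g$ as well. Hence $|Z_xf|\le g$.

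For (c), take $k$ so large that $\phi$ is supported in $B(x,k)$. Integrating $\phi/d_x$ against \eqref{eq:mcp}, and using $d_x(\gamma_t)=t\ell$, gives
\[
\int\frac{J(t_k\ell)}{J(\ell)}\,\frac{\phi(\gamma_{t_k})}{\ell}\dd\pi_k\le\int_E\frac{\phi}{d_x}\dd\m=\int\frac{\phi(\gamma_1)}{\ell}\dd\pi_k .
\]
After multiplication by $k$, this reads
\[
0\le\int_EZ^k\phi\dd\m+\int\frac k\ell\Big(1-\frac{J(t_k\ell)}{J(\ell)}\Big)\phi(\gamma_{t_k})\dd\pi_k .
\]
Only geodesics with $\ell$ in a fixed compact subinterval of $(0,\infty)$ contribute to either term. On these geodesics the second integrand converges uniformly to $H(\ell)\phi(\gamma_1)$. Passing to the limit proves \eqref{eq:div}.
\end{proof}

\subsection{The rank bound}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
\textbf{Step 1 (Choice of a point).}
The left-hand side of \eqref{eq:div} is a positive linear functional of $\phi$, so it is represented by a Radon measure on $E\setminus\{x\}$. Adding $H(d_x)\m$ to this measure, we get a Radon measure $\zeta_x$ on $E\setminus\{x\}$ such that
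\begin{equation}\label{eq:zeta}
\Big|\int_EZ_x\phi\dd\m\Big|\le\int|\phi|\dd\zeta_x
\end{equation}
for all Lipschitz $\phi$ with compact support in $E\setminus\{x\}$. Since $\m$ is locally doubling, almost every $z\in E\setminus S$ is a Lebesgue point of all the functions $Z_xd_y$ and satisfies
\begin{equation}\label{eq:maximal}
\limsup_{r\to0}\frac{\zeta_x(B(z,r))}{\m(B(z,r))}<\infty\qquad\text{for all }x\in S .
\end{equation}
Fix such a point $z$, and let $k$ be the rank of $(Z_xd_y(z))_{x,y}$. There are linear combinations $Y_1,\dots,Y_k$ of the $Z_x$, and $f_1,\dots,f_k$ of the functions $d_y-d_y(z)$, all with constant coefficients, such that $Y_if_j(z)=\delta_{ij}$. Put $f\coloneqq(f_1,\dots,f_k)$. From now on, constants may depend on these choices but not on $r$.

\step{Step 2 (Blow-up).}
For small $r>0$, set
\[
\chi_r\coloneqq\Big(1-\frac{d_z}{r}\Big)_+,\qquad \mu_r\coloneqq\frac{(f/r)_\#(\chi_r\m)}{\m(B(z,r))}.
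\]
These measures are supported in a fixed ball of $\R^k$, and by doubling their masses lie in $[c,1]$. Along some sequence $r\to0$ they converge weakly to a measure $\mu\ne0$.

Let $\Phi\in C_c^\infty(\R^k)$. By the chain rule,
\[
r\,Y_i\big(\chi_r\Phi(f/r)\big)=\Phi(f/r)\,rY_i\chi_r+\chi_r\sum_j\partial_j\Phi(f/r)\,Y_if_j .
\]
Integrate this identity and divide by $\m(B(z,r))$. The left-hand side tends to $0$ by \eqref{eq:zeta} and \eqref{eq:maximal}. The first term on the right is at most $C\|\Phi\|_\infty$ in absolute value, because $|rY_i\chi_r|\le C\mathbf 1_{B(z,2r)}$. The second tends to $\int\partial_i\Phi\dd\mu$, because $z$ is a Lebesgue point of $Y_if_j$. Thus
\[
\Big|\int\partial_i\Phi\dd\mu\Big|\le C\|\Phi\|_\infty,\qquad i=1,\dots,k .
\]
It follows that translating $\mu$ by a vector $\xi$ changes it by at most $C|\xi|$ in total variation. Its mollifications therefore converge to it in total variation, so $\mu$ is absolutely continuous. In particular, its support has positive Lebesgue measure.

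\step{Step 3 (Counting).}
By Step 2, for every small $\delta>0$ the support of $\mu$ contains a $2\delta$-separated set of at least $c\delta^{-k}$ points. For $r$ small enough along the sequence, the support of $\mu_r$ then contains a $\delta$-separated set of the same cardinality. This support lies in $(f/r)(B(z,2r))$ and $f$ is Lipschitz, so \eqref{eq:local} bounds the cardinality by $C\delta^{-n}$. Letting $\delta\to0$ gives $k\le n$.
\end{proof}

\end{document}
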